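\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\te}{\theta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\renewcommand{\AA}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}
\newcommand{\PP}{\mathfrak P}
\newcommand{\h}{\mathfrak h}
\newcommand{\dd}{\mathrm d}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem*{mta}{Theorem A}
\newtheorem*{mtb}{Theorem B}
\newtheorem*{mtc}{Theorem C}
\newtheorem{theorem}{Theorem}[section]
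\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs of controllability and mixing for 3D primitive equations with a degenerate temperature force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give simpler proofs of the three main theorems of Boulvard, Gao, and Nersesyan on the viscous 3D primitive equations on the torus, with the usual parity conditions, a smooth source term, and a finite-dimensional force in the temperature equation. Approximate controllability in $L^2$ is derived from one weighted energy inequality and two trigonometric identities. Six Fourier modes suffice, instead of ten.

The same identities give almost sure approximate controllability of the linearized system when the force is a locally bounded Haar noise. If the source term vanishes and the Haar coefficients have a compactly supported Lipschitz density that is positive at zero, exponential mixing follows by an integration by parts. No external mixing criterion is used.
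\end{abstract}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

The \emph{primitive equations} (PEs) describe a rotating stratified fluid in hydrostatic balance~\cite{LTW}. We write them on $\T^3=\R^3/2\pi\Z^3$, with horizontal variable $x=(x_1,x_2)$ and vertical variable~$z$:
\begin{gather}
\p_t v+L_1v+(v\cdot\nabla)v+w\,\p_zv+fv^\perp+\nabla P=h_1,\label{0.1}\\
\p_zP+\te=0,\qquad \diver v+\p_zw=0,\label{0.2}\\
\p_t\te+L_2\te+v\cdot\nabla\te+w\,\p_z\te=h_2+\eta.\label{0.3}
\end{gather}
Here $(v,w)$ is the velocity, $\te$ the temperature, $P$ the pressure, $f\in\R$, and $v^\perp=(-v_2,v_1)$. The operators $\nabla,\diver,\Delta$ act in $x$ only, and $L_i=-\nu_i\Delta-\mu_i\p_{zz}$ with $\nu_i,\mu_i>0$. The functions $v,P,h_1$ are even in $z$, while $w,\te,h_2,\eta$ are odd. The state is $u=(v,\te)$. Its phase spaces $H^k$, of Sobolev order $k$, are defined in Section~\ref{S:1}, and $H=H^0$, $V=H^1$. The source $h=(h_1,h_2)$ is a fixed smooth element of~$H$. Strong solutions exist globally, by the work of Cao and Titi~\cite{CT} and, in the periodic case, of Petcu~\cite{Pet}.

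Let $\HH_0$ be the span of the six functions
\[
\sin z,\quad \sin 2z,\quad \cos x_j\sin z,\quad \sin x_j\sin z,\qquad j=1,2.
\]
Throughout, the force $\eta$ takes values in a finite-dimensional space $\HH\supset\HH_0$ of smooth functions odd in~$z$. Boulvard, Gao, and Nersesyan~\cite{BGN} established Theorems A, B, and C below for the ten-dimensional space obtained by adding $\cos 2x_j\sin z$ and $\sin 2x_j\sin z$ to $\HH_0$. Our purpose is to prove these theorems more simply.

\begin{mta}
Given $T,\e>0$, $u_0\in V$, and $u_1\in H$, one can find $\eta\in L^\infty([0,T],\HH)$ such that the strong solution of \eqref{0.1}--\eqref{0.3} with $u(0)=u_0$ satisfies $\|u(T)-u_1\|_{L^2}<\e$.
\end{mta}

Control of fluids through finitely many modes goes back to Agrachev and Sarychev~\cite{AS} and, in dimension three, to Shirikyan~\cite{Shi}. Large controls on short intervals were used by Jurdjevic and Kupka~\cite{JK} for ODEs, and by Glatt-Holtz, Herzog, and Mattingly~\cite{GHM} and Nersesyan~\cite{Ner} for PDEs. For temperature control of the Boussinesq system, see Nersesyan and Rissel~\cite{NR}.

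From \cite{BGN} we take the short-time scalings and the idea of composing the resulting maps to produce a bracket. In that paper the limits are justified in $H^1$, by adapting the whole chain of Cao--Titi estimates, and saturation is checked by a long induction on Fourier modes. We work instead with \emph{smooth} states and the $L^2$ \emph{topology}. All the limits then follow from one inequality of weak--strong type (cf.~\cite{Ser}), in which the velocity is weighted by the size of the temperature. Moreover, the attainable directions form an $L^2$-closed space, so saturation can be checked by orthogonality.

For the second result, fix a basis $\phi_1,\dots,\phi_d$ of $\HH$ and let $\eta=\sum_i\eta^i\phi_i$ be the \emph{Haar noise} of \cite{KNS,BGN}:
\begin{equation}\label{0.4}
\eta^i(t)=\sum_{n\ge0}\omega^i_n\,\h_0(t-n)+\sum_{j\ge1}j^{-q}\sum_{l\ge0}\omega^i_{jl}\,\h_{jl}(t),\qquad q>1.
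\end{equation}
Here $\h_0$ is the indicator of $[0,1)$. The function $\h_{jl}$ equals $1$ on the left half of $[l2^{-j},(l+1)2^{-j})$, equals $-1$ on the right half, and vanishes elsewhere. The coefficients $\omega^i_n,\omega^i_{jl}$ are independent, with a common Lipschitz density~$\rho$. As in~\cite{BGN}, the paths are required to be locally bounded: we assume that \eqref{0.4} converges almost surely in $L^1_{\rm loc}$ to an element of $L^\infty_{\rm loc}$. This is automatic if $\supp\rho$ is bounded.

\begin{mtb}
For almost every path of this noise, the following holds for all $u_0\in V$, $T>0$, and $k\ge0$. The linearization \eqref{1.4} of the PEs along the trajectory issued from $u_0$ is approximately controllable in $H^k$ at time $T$ by controls in $L^\infty([0,T],\HH)$.
\end{mtb}

The proof relies on observability of the noise, a notion due to Kuksin, Nersesyan, and Shirikyan~\cite{KNS} and used in~\cite{BGN}. We organize it in terms of Lie brackets, as F\"oldes, Glatt-Holtz, Richards, and Thomann~\cite{FGRT} do for the Boussinesq system. Backward uniqueness is not needed.

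The values $u_n=u(n)$ of the randomly forced solution form a Markov chain.

\begin{mtc}
Suppose also that $h=0$, that $\supp\rho$ is bounded, and that $\rho(0)>0$. Then the chain has exactly one stationary measure $\mu$ on $V$. It is concentrated on smooth functions, and for each $k\ge1$ there are $C,c>0$ such that
\[
\Bigl|\E\,\psi(u_n)-\int\psi\,\dd\mu\Bigr|\le C\,(1+\|u_0\|_{L^2})\,e^{-cn}\,\bigl(\sup|\psi|+\Lip\psi\bigr)
\]
for all $u_0\in V$, $n\ge1$, and bounded Lipschitz functions $\psi:H^k\to\R$.
\end{mtc}

In \cite{BGN}, mixing is deduced from the main theorem of \cite{KNS}, whose proof uses a coupling of Newton--Kantorovich type and requires analytic dependence on the noise. We prove a gradient estimate directly, by the approximate integration by parts of Hairer and Mattingly~\cite{HM06,HM08}, and conclude by the classical argument of Doeblin and Fortet~\cite{DF}. Compensating a compact derivative by a control operator with dense range is an idea found in \cite{KNS,KZ} and in the stable--compact method described by Lin, Liu, and Lu~\cite{LLL}. The last paper proves mixing for the PEs without temperature under a degenerate Brownian force. Non-degenerate bounded noise is treated by Boulvard~\cite{Bou}.

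The only result on the PEs that we use without proof is their global well-posedness in Sobolev spaces. We do not consider the variants in \cite{BGN} that involve abstract saturating spaces, other observable noises, or additional controls in the velocity equation.

Section~\ref{S:1} fixes the setting. Theorems A, B, and C are proved in Sections \ref{S:2}, \ref{S:3}, and~\ref{S:4}. The two ingredients of Theorem~A, saturation and the energy inequality, are established in Sections \ref{S:5} and~\ref{S:6}, which are independent of Sections \ref{S:3} and~\ref{S:4}.

\subsubsection*{Notation}
We write $J_T=[0,T]$. The norm and scalar product of $L^2(\T^3)$ are $\|\cdot\|$ and $\lag\cdot,\cdot\rag$, and $\|\cdot\|_k$ is the Sobolev norm of order $k$. For a temperature $\xi$, we set $\hat\xi=(0,\xi)$. A \emph{mode} is a function $\cos(m\cdot x)\sin pz$ or $\sin(m\cdot x)\sin pz$ with $m\in\Z^2$ and an integer $p\ge1$. The letters $C,c$ denote positive constants that may change from line to line.

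\section{Preliminaries on primitive equations}\label{S:1}

Let $\VV_1$ be the space of smooth fields $v:\T^3\to\R^2$ that are even in $z$, have zero mean, and satisfy $\int_\T\diver v\,\dd z=0$. Let $\VV_2$ be the space of smooth functions odd in $z$, and let $\VV=\VV_1\times\VV_2$. The closure of $\VV$ for $\|\cdot\|_k$ is $H^k$. We write $H=H_1\times H_2$ and denote by $\Pi$ the orthogonal projection of $L^2(\T^3,\R^2)$ onto~$H_1$. Set
\begin{gather*}
w(v)=-\int_0^z\diver v\,\dd z',\qquad D_v=v\cdot\nabla+w(v)\,\p_z,\qquad K\te=-\Pi\int_0^z\nabla\te\,\dd z',\\
B(v)=\Pi D_vv,\qquad b(v,v')=\Pi(D_vv'+D_{v'}v).
\end{gather*}
Since the field $(v,w(v))$ is divergence-free, $\lag D_vg,g\rag=0$ for smooth $g$. After elimination of $w$ and $P$, the PEs become
\begin{equation}\label{1.1}
\dot u=F(u)+\hat\eta,
\end{equation}
where
\[
F(v,\te)=\bigl(h_1-L_1v-f\,\Pi v^\perp-B(v)-K\te,\ \ h_2-L_2\te-D_v\te\bigr).
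\]

\begin{proposition}[\cite{CT}; \cite{Pet}, Theorems 2.1 and 3.1]\label{P:1.1}
Let $k\ge1$, $u_0\in H^k$, and $\eta\in L^\infty(J_T,\HH)$. Then \eqref{1.1} has a unique solution $u(t)=S_t(u_0,\eta)$ with $u(0)=u_0$ in $C(J_T,H^k)\cap L^2(J_T,H^{k+1})$. Its norm in this space is bounded in terms of $k$, $T$, $\|u_0\|_k$, and $\|\eta\|_{L^\infty}$.
\end{proposition}

Every time interval thus contains a point at which $\|u\|_{k+1}$ is controlled, and one can restart from that point. Hence, for $t_0>0$ and every $k$, the solution is bounded in $H^k$ on $[t_0,T]$ in terms of $k$, $t_0$, $T$, $\|u_0\|_1$, and $\|\eta\|_{L^\infty}$. By \eqref{1.1}, it is also Lipschitz from $[t_0,T]$ to $H^k$. If $u_0\in\VV$, this regularity holds on all of~$J_T$.

The map $F$ is affine in the temperature: for $\xi\in\VV_2$,
\begin{equation}\label{1.2}
F(u+\hat\xi)=F(u)+Y_\xi(u),\qquad Y_\xi(v,\te)=-(K\xi,\ L_2\xi+D_v\xi).
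\end{equation}
The flow of the vector field $Y_\xi$ is $s\mapsto\Phi_{s\xi}$, where
\begin{equation}\label{1.3}
\Phi_\xi(v,\te)=\bigl(v-K\xi,\ \ \te-L_2\xi-D_v\xi+\tfrac12D_{K\xi}\xi\bigr).
\end{equation}
The next proposition is proved in Section~\ref{S:6}.

\begin{proposition}\label{P:1.2}
\textup{(a)} Each map $S_T(\cdot,\eta):\VV\to\VV$ is continuous for the $L^2$ norm. For any $u\in\VV$ there is $C_u$ such that
\[
\|S_t(y,0)-u\|\le C_u(\|y-u\|+t),\qquad y\in V,\ t\in J_1.
\]
\textup{(b)} Let $u\in\VV$, $\phi\in\HH$, $\xi\in\VV_2$, and $a\in\VV_1$. Then, in $H$ as $\de\to0^+$,
\begin{align}
S_\de(u,\de^{-1}\phi)&\to u+\hat\phi,\tag{L1}\label{L1}\\
S_\de(u+\de^{-1}\hat\xi,0)-\de^{-1}\hat\xi&\to\Phi_\xi(u),\tag{L2}\label{L2}\\
S_\de(u+\de^{-1/2}(a,0),0)-\de^{-1/2}(a,0)&\to u-(B(a),0).\tag{L3}\label{L3}
\end{align}
\end{proposition}

The rest of this section is needed only for Theorems B and C. The linearization of \eqref{1.1} along a solution $u(t)$, with control $g$, is
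\begin{equation}\label{1.4}
\dot y=DF(u(t))\,y+\hat g.
\end{equation}
Let $L=(L_1,L_2)$. For each $k\ge0$, the operator $DF(u(t))+L$ is bounded from $H^{k+1}$ to $H^k$ and is locally Lipschitz in $t>0$. By linear parabolic theory \cite[Section~7.1]{Hen}, the homogeneous equation has evolution operators $R(t,s)$, $0<s\le t$. They are strongly continuous on each $H^k$, map $H$ boundedly into each $H^k$ when $s<t$, and satisfy
\begin{equation}\label{1.5}
\p_sR(t,s)\zeta=-R(t,s)DF(u(s))\zeta,\qquad\zeta\in\VV.
\end{equation}
The value $s=0$ is allowed if $u_0\in\VV$.

For $k\ge3$, the Sobolev space of order $k-1$ is an algebra, so $F+L:H^k\to H^{k-1}$ is a continuous polynomial. The implicit function theorem, applied to Duhamel's formula in $C(J_T,H^k)$, shows that $S_T:H^k\times L^\infty(J_T,\HH)\to H^k$ is of class $C^1$. Its derivatives are obtained by solving~\eqref{1.4}.

\section{Controllability of the nonlinear system}\label{S:2}

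\subsection{Saturation property}

For $\xi,\phi\in\VV_2$, define the bracket
\[
\{\xi,\phi\}=D_{K\xi}\phi-D_{K\phi}\xi\in\VV_2.
\]
A subset of $\VV$ or $\VV_2$ will be called \emph{closed} if it is relatively closed for the $L^2$ norm. All the algebra we need is in the following statement, proved in Section~\ref{S:5}.

\begin{proposition}\label{P:2.1}
\textup{(a)} Let $\NN_2$ be a closed subspace of $\VV_2$ that contains $\HH_0$ and contains $\{\xi,\phi\}$ whenever $\xi\in\NN_2$ and $\phi\in\HH_0$. Then $\NN_2=\VV_2$.

\textup{(b)} The vectors $K\xi$ and $b(K\xi,K\phi)$, where $\xi,\phi$ are modes and $\phi\in\HH_0$, span a dense subspace of $H_1$. Moreover, $B(K\xi)=0$ for every mode $\xi$.
\end{proposition}

\subsection{Proof of Theorem A}

For $u\in\VV$, let $\AA_\tau(u)$ be the $L^2$-closure in $\VV$ of the set of all states $S_t(u,\eta)$ with $t\le\tau$ and $\eta\in L^\infty(J_t,\HH)$. Concatenating controls and using the continuity in Proposition~\ref{P:1.2}(a), we get
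\begin{equation}\label{2.1}
\AA_\sigma(u')\subset\AA_{\tau+\sigma}(u)\qquad\text{for }u'\in\AA_\tau(u).
\end{equation}
Hence the closed sets $\AA(u)=\bigcap_{\tau>0}\AA_\tau(u)$ satisfy $\AA(u')\subset\AA(u)$ for $u'\in\AA(u)$. It follows that
\[
\NN=\{\zeta\in\VV:\ u+s\zeta\in\AA(u)\text{ for all }u\in\VV,\ s\in\R\}
\]
is a closed vector subspace of $\VV$. We shall show that $\NN=\VV$.

If $\zeta\in\NN$ and $s\in\R$, then $S_\de(u+s\zeta,0)-s\zeta\in\AA_{3\de}(u)$ by \eqref{2.1}: add $s\zeta$, let the system evolve freely, and subtract $s\zeta$. Thus \eqref{L2} and \eqref{L3} give, for all $u\in\VV$,
\begin{align}
\Phi_\xi(u)&\in\AA(u)\qquad\text{if }\hat\xi\in\NN,\label{2.2}\\
u-(B(a),0)&\in\AA(u)\qquad\text{if }(a,0)\in\NN.\label{2.3}
\end{align}

\subsubsection{The $\te$-component}

The closed space $\NN_2=\{\xi\in\VV_2:\hat\xi\in\NN\}$ contains $\HH$, by \eqref{L1}. Formula \eqref{1.3} shows that
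\[
\Phi_\phi\circ\Phi_\xi=\Phi_{\xi+\phi}+\tfrac12(0,\{\xi,\phi\}).
\]
Replace $\xi$ by $s\xi$ and evaluate at $\Phi_{-s\xi-\phi}(u)$:
\[
\Phi_\phi\circ\Phi_{s\xi}\circ\Phi_{-s\xi-\phi}(u)=u+\tfrac s2(0,\{\xi,\phi\}).
\]
If $\xi,\phi\in\NN_2$, this point belongs to $\AA(u)$ by \eqref{2.2}, so $\{\xi,\phi\}\in\NN_2$. Proposition~\ref{P:2.1}(a) yields $\NN_2=\VV_2$.

\subsubsection{The $v$-component}

For $\xi\in\VV_2$, the points $\Phi_{s\xi}(u)\in\AA(u)$ and $u-s(K\xi,0)$ differ only in temperature, hence by an element of $\NN$. Therefore $(K\xi,0)\in\NN$. If $\xi$ and $\phi$ are modes, then $B(K\xi)=B(K\phi)=0$, so
\[
B(sK\xi+K\phi)=s\,b(K\xi,K\phi),\qquad s\in\R.
\]
By \eqref{2.3}, $(b(K\xi,K\phi),0)\in\NN$. Proposition~\ref{P:2.1}(b) now shows that $\NN$ is dense in $H$. Being closed, it equals $\VV$.

\subsubsection{Completion of the proof}

By density we may assume that $u_1\in\VV$. Choose $0<\sigma<\min(1,T)$ with $2C_{u_1}\sigma<\e$. Apply the zero control until time $T-\sigma$; the state $y$ then reached is smooth. Since $\NN=\VV$, we have $u_1\in\AA_\sigma(y)$, so some control brings $y$ within $L^2$-distance $\sigma$ of $u_1$ in a time $\tau\le\sigma$. Use the zero control for the remaining time $\sigma-\tau$. By Proposition~\ref{P:1.2}(a), $\|u(T)-u_1\|\le2C_{u_1}\sigma<\e$. \qed

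\section{Controllability of the linearized system}\label{S:3}

\subsection{Observability of the noise}

The following is an elementary form of the observability property from~\cite{KNS}.

\begin{lemma}\label{L:3.1}
Almost every path of \eqref{0.4} has the following property. If $T>0$, the functions $a_0,\dots,a_d$ are locally Lipschitz on $(0,T)$, and $a_0+\sum_{i=1}^da_i\eta^i=0$ almost everywhere, then all of them vanish.
\end{lemma}

\begin{proof}
For a rational $t>0$, let $l_j=\lfloor2^jt\rfloor$ and $\Xi_j(t)=(\omega^i_{jl_j})_{i=1}^d$. These vectors are independent and identically distributed. So almost surely, for all rational $t$, every point of $(\supp\rho)^d$ is a limit point of the sequence $\Xi_j(t)$. Fix such a path, locally bounded, and a rational $t\in(0,T)$.

Integrate the assumed identity against $2^j\h_{jl_j}$, with $j$ large. Replacing each $a_i$ by its value at $t$ produces an error $O(2^{-j})$. Hence the vector $a=(a_1,\dots,a_d)$ satisfies
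\[
j^{-q}\,a(t)\cdot\Xi_j(t)=O(2^{-j}).
\]
Thus $a(t)$ is orthogonal to $(\supp\rho)^d$, which has non-empty interior, and $a(t)=0$. By continuity $a\equiv0$, and then $a_0\equiv0$.
\end{proof}

\subsection{Proof of Theorem B}

Fix a path as in Lemma~\ref{L:3.1}. By linearity we may take $y(0)=0$ in \eqref{1.4}. For controls vanishing near $t=0$, we have $y(T)=\int_0^TR(T,t)\hat g(t)\,\dd t$. Let $\lambda$ be a continuous linear functional on $H^k$ that annihilates all these vectors. We must show that $\lambda=0$. For $0<t<T$, define $p(t)=(p_1(t),p_2(t))\in H$ by
\[
\lag\zeta,p(t)\rag=\lambda(R(T,t)\zeta),\qquad\zeta\in H.
\]
Then $p_2(t)$ is orthogonal to $\HH$ for all $t\in(0,T)$.

\emph{Step 1. Brackets.} Consider the polynomial vector fields $Y:\VV\to\VV$, that is, finite sums of multilinear maps continuous in the $C^\infty$ topology and evaluated on the diagonal. This class contains $F$ and is stable under
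\[
\p_iY=DY\,\hat\phi_i,\qquad[Z,Y]=DY\,Z-DZ\,Y.
\]
For each such $Y$, the function $\lag Y(u(t)),p(t)\rag$ is locally Lipschitz on $(0,T)$. By \eqref{1.1} and \eqref{1.5},
\[
\frac{\dd}{\dd t}\lag Y(u),p\rag=\lag[F,Y](u),p\rag+\sum_{i=1}^d\lag\p_iY(u),p\rag\,\eta^i.
\]
Let $\II$ be the space of those $Y$ for which $\lag Y(u),p\rag\equiv0$. Lemma~\ref{L:3.1} shows that $\II$ is stable under $[F,\cdot\,]$ and $\p_i$. Since $\p_iF=Y_{\phi_i}$ by \eqref{1.2}, we have
\[
[Y_{\phi_i},Y]=\p_i[F,Y]-[F,\p_iY].
\]
So $\II$ is also stable under $[Y_\phi,\cdot\,]$ for every $\phi\in\HH$.

\emph{Step 2. Proof that $p_2=0$.} The space $\NN_2=\{\xi\in\VV_2:\hat\xi\in\II\}$ is closed and contains $\HH$. If $\xi\in\NN_2$ and $\phi\in\HH$, then $\II$ contains
\[
Y_\xi=-[F,\hat\xi\,]\qquad\text{and}\qquad[Y_\xi,Y_\phi]=(0,\{\xi,\phi\}).
\]
By Proposition~\ref{P:2.1}(a), $\NN_2=\VV_2$, that is, $p_2\equiv0$.

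\emph{Step 3. Proof that $p_1=0$.} Membership in $\II$ now depends only on the first component of a field. Let $\xi\in\VV_2$ and $a=K\xi$. From $Y_\xi\in\II$ we get $(a,0)\in\II$. Taking the first component of $[F,(a,0)]$, we see that
\[
Z(v,\te)=\bigl(L_1a+f\,\Pi a^\perp+b(v,a),\ 0\bigr)
\]
belongs to $\II$. For $\phi\in\HH$, the first component of $[Y_\phi,Z]\in\II$ is $-b(K\xi,K\phi)$. Thus $p_1(t)$ is orthogonal to all the vectors in Proposition~\ref{P:2.1}(b), and $p_1\equiv0$.

Finally, $\lambda(\zeta)=\lim_{t\to T}\lag\zeta,p(t)\rag=0$ for every $\zeta\in H^k$. \qed

\section{Ergodicity of primitive equations}\label{S:4}

\subsection{Abstract result}

Let $E$ be a separable Hilbert space with norm $|\cdot|$, and let $X\subset\BB$ be non-empty compact subsets of $E$, with $\BB$ convex. Let $\rho$ be a Lipschitz probability density on $\R$ supported in a compact interval $\Sigma$. Equip the compact space $\Omega=\Sigma^{\mathbb N}$ with the product $\IP$ of the measures $\rho(s)\,\dd s$.

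Consider a continuous map $\Psi:E\times\Omega\to E$ with $\Psi(X\times\Omega)\subset X$. It defines a chain $u_n=\Psi(u_{n-1},\omega^{(n)})$, where the $\omega^{(n)}$ are independent with law $\IP$. The Markov operator is $\PP\psi(u)=\E\,\psi(\Psi(u,\omega))$. For $\psi:X\to\R$, put $\osc\psi=\sup\psi-\inf\psi$.

\begin{theorem}\label{T:4.1}
Assume the following.
\begin{itemize}
\item[\rm(H$_1$)] The derivatives $D_u\Psi$ and $\p_{\omega_i}\Psi$, $i\ge1$, exist and are norm-continuous on $E\times\Omega$. The operator $D_u\Psi(u,\omega)$ is compact for $u\in\BB$, $\omega\in\Omega$.
\item[\rm(H$_2$)] For each $u\in\BB$ and almost every $\omega$, the vectors $\p_{\omega_i}\Psi(u,\omega)$ span a dense subspace of $E$.
\item[\rm(H$_3$)] For each $r>0$, there are $n\ge1$ and an event of positive probability on which $|u_n|\le r$ for all $u_0\in X$.
\end{itemize}
Then there are a stationary measure $\mu$ on $X$ and $C,c>0$ such that
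\[
\sup_X\Bigl|\PP^n\psi-\int\psi\,\dd\mu\Bigr|\le Ce^{-cn}(\osc\psi+\Lip\psi)
\]
for all $n\ge0$ and all Lipschitz functions $\psi:X\to\R$.
\end{theorem}

\begin{proof}
\emph{Step 1. Compensation.} Let $\mathcal G$ be the space of operators $G=\sum_ig_i(\omega)\p_{\omega_i}$, where the sum is finite and each $g_i$ is a polynomial in finitely many coordinates. For fixed $u\in\BB$, the functions $G\Psi(u,\cdot)$ are dense in $L^2(\Omega,E)$. Indeed, let $W$ be orthogonal to all of them. Polynomials are dense in $L^2(\Omega)$, so $(W,\p_{\omega_i}\Psi)_E=0$ almost surely for every $i$. Then $W=0$ by (H$_2$).

Consequently, for any $u\in\BB$ and $|e|\le1$ there is $G\in\mathcal G$ with
\begin{equation}\label{4.1}
\E\,\bigl|D_u\Psi(u,\omega)e-G\Psi(u,\omega)\bigr|<\tfrac12.
\end{equation}
Give the unit ball of $E$ its weak topology, which is compact and metrizable. By (H$_1$) and dominated convergence, the left-hand side of \eqref{4.1} is continuous in $(u,e)$. Hence finitely many operators $G$ suffice for all pairs $(u,e)$.

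\emph{Step 2. Gradient estimate.} Let $\psi:E\to\R$ be bounded, Lipschitz, and of class $C^1$. For $u,e,G$ as in \eqref{4.1},
\[
D(\PP\psi)(u)e=\E\,G(\psi\circ\Psi)+\E\,D\psi(\Psi)\bigl(D_u\Psi\,e-G\Psi\bigr).
\]
The second term is at most $\frac12\Lip\psi$ in modulus. In the first, integrate by parts:
\[
\int_\Sigma g_i\,\rho(\omega_i)\,\p_{\omega_i}(\psi\circ\Psi)\,\dd\omega_i=-\int_\Sigma(\psi\circ\Psi)\,\p_{\omega_i}\bigl(g_i\,\rho(\omega_i)\bigr)\,\dd\omega_i.
\]
There are no boundary terms, since $\rho$ vanishes at the ends of $\Sigma$. So the first term is bounded by $C_0\sup|\psi|$, with one constant $C_0>0$ for our finitely many $G$. As $\BB$ is convex, $\PP\psi$ is Lipschitz on $\BB$ with constant $C_0\sup|\psi|+\frac12\Lip\psi$.

Now let $\psi$ be a Lipschitz function on $X$. After subtracting a constant, we have $|\psi|\le\osc\psi$. Extend $\psi$ to $E$, keeping this bound and the Lipschitz constant. Composing with finite-rank orthogonal projections and mollifying, we approximate it uniformly on $X$ by $C^1$ functions with the same bounds. Since $X$ is invariant, we obtain on $X$
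\begin{equation}\label{4.2}
\Lip(\PP\psi)\le C_0\osc\psi+\tfrac12\Lip\psi.
\end{equation}

\emph{Step 3. Contraction.} Set $\gamma=1/(4C_0)$ and $[\psi]=\max(\osc\psi,\gamma\Lip\psi)$. We have $\osc\PP\psi\le\osc\psi$ and, by \eqref{4.2}, $\gamma\Lip(\PP\psi)\le\frac34[\psi]$. Hence
\[
[\PP\psi]\le[\psi],\qquad\gamma\Lip(\PP^n\psi)\le\tfrac34[\psi]\quad\text{for }n\ge1.
\]
Apply (H$_3$) with $r=\gamma/4$, and let $\kappa>0$ be the probability of the event. On this event, two trajectories in $X$ driven by the same noise satisfy $|\psi(u_n)-\psi(u_n')|\le\frac12[\psi]$. Therefore $\osc\PP^n\psi\le(1-\kappa/2)[\psi]$, and $\PP^n$ is a strict contraction for $[\,\cdot\,]$. So $\osc\PP^m\psi$ decays exponentially in $m$. A stationary measure $\mu$ exists because $X$ is compact and $\Psi$ is continuous. It remains to note that $\int\psi\,\dd\mu=\int\PP^m\psi\,\dd\mu$ lies between the extreme values of $\PP^m\psi$.
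\end{proof}

\subsection{Proof of Theorem C}

It suffices to consider $k\ge3$. List the coefficients of \eqref{0.4} that act on $[0,1)$ as a sequence $\omega\in\Omega$, and write the corresponding path as $\eta_\omega=\sum_i\omega_ie_i$. Each $e_i$ is a non-zero multiple of a Haar function times a basis vector of $\HH$. Since $\sum j^{-q}<\infty$, the map $\omega\mapsto\eta_\omega$ is continuous from $\Omega$ to $L^\infty(J_1,\HH)$. We apply Theorem~\ref{T:4.1} with $E=H^k$ and $\Psi(u,\omega)=S_1(u,\eta_\omega)$.

\emph{Step 1. The sets $\BB$ and $X$.} Since $h=0$, the energy identities and the Poincar\'e inequality give
\[
\frac{\dd}{\dd t}\|\te\|^2+c\|\te\|_1^2\le C\|\eta\|^2,\qquad\frac{\dd}{\dd t}\|v\|^2+c\|v\|_1^2\le C\|\te\|^2.
\]
Adding a large multiple of the first inequality to the second, we obtain
\begin{equation}\label{4.3}
\|u(n)\|^2+\int_n^{n+1}\|u\|_1^2\,\dd t\le C\bigl(e^{-cn}\|u_0\|^2+\|\eta\|_{L^\infty(J_{n+1},\HH)}^2\bigr).
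\end{equation}
For $n\ge C\log(2+\|u_0\|)$, the solution therefore visits a fixed ball of $V$ during $[n,n+1]$. By the smoothing property after Proposition~\ref{P:1.1}, $u_{n+2}$ belongs to
\[
\BB=\{u\in\VV:\|u\|_m\le R_m\text{ for all }m\ge0\},
\]
where the constants $R_m$ depend neither on $u_0$ nor on the path. This set is convex and compact in $H^k$. Let $X$ be the set of points of $\BB$ whose trajectories $(u_n)$ stay in $\BB$ for every choice of $\omega^{(n)}\in\Omega$. It is compact and invariant. Every trajectory lies in $X$ from a deterministic time $n_0\le C\log(2+\|u_0\|)$ on.

\emph{Step 2. The hypotheses.} Condition (H$_1$) follows from the end of Section~\ref{S:1}. In particular, for $u\in\BB$ the operator $D_u\Psi=R(1,0)$ maps $H^k$ boundedly into $H^{k+1}$.

For (H$_2$), suppose that a continuous functional $\lambda$ on $H^k$ annihilates all the vectors $\p_{\omega_i}\Psi=\int_0^1R(1,t)\hat e_i(t)\,\dd t$. For $\phi\in\HH$, the continuous function $\lambda(R(1,t)\hat\phi)$ on $J_1$ is then orthogonal to $\h_0$ and to all $\h_{jl}$ with $j\ge1$. It is thus constant on each half of $J_1$ and has zero mean, so it vanishes. Hence $\lambda$ annihilates all states attainable from zero in \eqref{1.4} at time $1$. For $\omega$ outside the null set of Theorem~B, this forces $\lambda=0$.

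Finally, since $\rho(0)>0$ and $\omega\mapsto\eta_\omega$ is continuous, the noise is arbitrarily small on any given bounded interval with positive probability. Condition (H$_3$) follows from \eqref{4.3} and the bound $\|u\|_k^2\le CR_{2k}\|u\|$, valid on $\BB$.

\emph{Step 3. Conclusion.} Theorem~\ref{T:4.1} and the Markov property give
\[
\Bigl|\E\,\psi(u_n)-\int\psi\,\dd\mu\Bigr|\le Ce^{-c(n-n_0)}(\sup|\psi|+\Lip\psi)
\]
for $n\ge n_0$, and this is trivial for $1\le n<n_0$. After decreasing $c$, we have $e^{cn_0}\le C(1+\|u_0\|)$, which gives the stated estimate. If $\mu'$ is any stationary measure on $V$ and $\psi$ is bounded and Lipschitz on $V$, then
\[
\int\psi\,\dd\mu'=\int\PP^n\psi\,\dd\mu'\to\int\psi\,\dd\mu
\]
by dominated convergence. Thus $\mu'=\mu$. \qed

\section{Saturation}\label{S:5}

Here we prove Proposition~\ref{P:2.1}. We complexify all spaces and extend the operations complex-linearly in each argument. For $m\in\Z^2$ and $p\ge1$, set
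\[
\te_{m,p}=e^{im\cdot x}\sin pz,\qquad\te_{m,0}=0.
\]
Then $\HH_0$ is spanned by $\te_{0,2}$ and the functions $\te_{n,1}$ with $|n|\le1$. Since $\Pi$ annihilates gradients independent of $z$,
\begin{equation}\label{5.1}
K\te_{m,p}=\frac1p\,\nabla\bigl(e^{im\cdot x}\cos pz\bigr),\qquad w(K\te_{m,p})=\frac{|m|^2}{p^2}\,\te_{m,p}.
\end{equation}

\subsection{Saturation in the $\te$-component}

By \eqref{5.1},
\[
\{\te_{m,p},\te_{n,1}\}=e^{i(m+n)\cdot x}\,(\alpha\sin pz\cos z-\beta\cos pz\sin z),
\]
where
\[
\alpha=\frac{|m|^2}{p^2}+m\cdot n,\qquad\beta=p|n|^2+\frac{m\cdot n}p.
\]
This is the first of our two identities. Equivalently,
\begin{equation}\label{5.2}
2\{\te_{m,p},\te_{n,1}\}=(\alpha-\beta)\,\te_{m+n,p+1}+(\alpha+\beta)\,\te_{m+n,p-1}.
\end{equation}
Call $m$ \emph{full} if $\te_{m,p}\in\NN_2$ for all $p\ge1$. We use \eqref{5.2} three times.

\emph{Unit vectors are full.} Take $|m|=1$ and $n=0$. Then $\alpha-\beta=p^{-2}\ne0$, so induction on $p$ applies, starting from $\te_{m,1}\in\HH_0$.

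\emph{The origin is full.} Take $|m|=1$ and $n=-m$. For $p\ge2$ we have $\alpha<0<\beta$, so induction on $p$ applies, starting from $\te_{0,1},\te_{0,2}\in\HH_0$.

\emph{If $m$ is full, $|n|=1$, and $m\cdot n\ge0$, then $m+n$ is full.} Now $\alpha\ge0$ and $\beta>0$, so $|\alpha-\beta|\le\alpha+\beta\ne0$. Let $g\in H_2$ be real and orthogonal to $\NN_2$, and put $c_p=\int_{\T^3}g\,\te_{m+n,p}$. By \eqref{5.2},
\[
|c_{p-1}|\le|c_{p+1}|\qquad\text{for all }p\ge2.
\]
But $c_p\to0$ by Bessel's inequality, so all $c_p$ vanish. Hence each $\te_{m+n,p}$ lies in the $L^2$-closure of $\NN_2$, and therefore in $\NN_2$.

Every point of $\Z^2$ is reached from the origin by unit steps of this last kind. Thus $\NN_2$ contains all modes. Being closed, it equals $\VV_2$. This proves (a).

\subsection{Saturation in the $v$-component}

Let $g\in H_1$ be real and orthogonal to the vectors listed in (b). By \eqref{5.1}, $g$ is orthogonal to $\nabla(e^{im\cdot x}\cos pz)$ for $p\ge1$. The same is true for $p=0$, by the definition of $H_1$. So $g$ is orthogonal to the horizontal gradient of every trigonometric polynomial even in $z$.

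Let $|n|=1$, $\ell=m+n$, $a=K\te_{m,p}$, and $a'=K\te_{n,1}$. Both fields are horizontal gradients, so $(a\cdot\nabla)a'+(a'\cdot\nabla)a=\nabla(a\cdot a')$. Together with \eqref{5.1}, this gives the second identity:
\begin{equation}\label{5.3}
D_aa'+D_{a'}a=\nabla(a\cdot a')-i\Bigl(\frac{|m|^2}{p^2}\,n+m\Bigr)\te_{\ell,p}\sin z.
\end{equation}
Substitute $m=\ell-n$ and note that $\ell\,\te_{\ell,p}\sin z$ is also a horizontal gradient. Pairing \eqref{5.3} with $g$, we find
\[
\bigl(|\ell-n|^2-p^2\bigr)\int_{\T^3}(g\cdot n)\sin z\;\te_{\ell,p}=0\qquad\text{for all }\ell\in\Z^2,\ p\ge1.
\]
The same holds with $-n$ in place of $n$. Hence the integral vanishes unless $\ell\cdot n=0$ and $|\ell|^2+1=p^2$. In that case $|\ell|$ is an integer, so $\ell=0$ and $p=1$. The odd function $(g\cdot n)\sin z$ is therefore a multiple of $\sin z$. Thus $g$ is constant. As it has zero mean, $g=0$.

Finally, let $\xi=\chi(x)\sin pz$ be a mode of horizontal frequency $m$, and let $a=K\xi=p^{-1}\cos pz\,\nabla\chi$. Since $|\nabla\chi|^2+|m|^2\chi^2$ is constant,
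\[
2p^2D_aa=\cos^2pz\;\nabla|\nabla\chi|^2-|m|^2\sin^2pz\;\nabla(\chi^2)=-|m|^2\,\nabla(\chi^2).
\]
This is a gradient independent of $z$, so $B(a)=0$. This proves (b). \qed

\section{Proof of Proposition \ref{P:1.2}}\label{S:6}

All the assertions are special cases of one inequality.

\begin{lemma}\label{L:6.1}
Let $u=(v,\te)$ be a strong solution of \eqref{1.1} on $J_\tau$, and let $\bar u=(\bar v,\bar\te):J_\tau\to H^3$ be a Lipschitz curve. Put $r=\dot{\bar u}-F(\bar u)-\hat\eta$. Suppose that $\|\bar\te(t)\|_{C^1(\T^3)}\le M$ and $\|\bar v(t)\|_{C^1(\T^3)}\le N$ on $J_\tau$, where $M\ge1$. Then
\[
\|u(\tau)-\bar u(\tau)\|\le\sqrt M\,e^{C(M+N^2)\tau}\Bigl(\|u(0)-\bar u(0)\|+\int_0^\tau\|r\|\,\dd t\Bigr),
\]
where $C$ depends only on $\nu_1$ and $\mu_1$.
\end{lemma}

\begin{proof}
Write $r=(r_1,r_2)$. The difference $(v',\te')=u-\bar u$ satisfies
\begin{align*}
\dot v'+L_1v'+\Pi\bigl(D_vv'+fv'^\perp\bigr)&=-\Pi D_{v'}\bar v-K\te'-r_1,\\
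\dot\te'+L_2\te'+D_v\te'&=-D_{v'}\bar\te-r_2.
\end{align*}
Take the scalar products with $v'$ and $\te'$. The Coriolis term and the terms containing $D_v$ drop out. We also have $\lag L_1v',v'\rag\ge c\|v'\|_1^2$, $\lag L_2\te',\te'\rag\ge0$, and
\[
\|D_{v'}g\|\le C\|v'\|_1\|g\|_{C^1},\qquad|\lag K\te',v'\rag|\le C\|v'\|_1\|\te'\|,
\]
the last bound by integration by parts in $x$. Therefore
\begin{align*}
\frac12\frac{\dd}{\dd t}\|v'\|^2+c\|v'\|_1^2&\le C\|v'\|_1\bigl(N\|v'\|+\|\te'\|\bigr)+\|r_1\|\,\|v'\|,\\
\frac12\frac{\dd}{\dd t}\|\te'\|^2&\le CM\|v'\|_1\|\te'\|+\|r_2\|\,\|\te'\|.
\end{align*}
Multiply the first inequality by $M$, add the second, and absorb $\|v'\|_1$ by Young's inequality. For $\mathcal E=(M\|v'\|^2+\|\te'\|^2)^{1/2}$, this gives
\[
\frac12\frac{\dd}{\dd t}\mathcal E^2\le C(M+N^2)\,\mathcal E^2+\sqrt M\,\|r\|\,\mathcal E.
\]
Since $\|u-\bar u\|\le\mathcal E\le\sqrt M\,\|u-\bar u\|$, the Gronwall inequality completes the proof.
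\end{proof}

For the first assertion of Proposition~\ref{P:1.2}(a), take for $\bar u$ the solution issued from a point of $\VV$, so that $r=0$. For the second, take the constant curve $\bar u\equiv u$ and $\eta=0$, so that $r=-F(u)$.

For (b), let $\tau=\de\le1$ and $s=t/\de\in[0,1]$. We compare each solution with the following curve, which has the same initial value:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
&\bar u&M&N&\|r\|\\ \hline
\eqref{L1}&u+s\hat\phi&O(1)&O(1)&O(1)\\
\eqref{L2}&\Phi_{s\xi}(u)+\de^{-1}\hat\xi&O(\de^{-1})&O(1)&O(1)\\
\eqref{L3}&u-s(B(a),0)+\de^{-1/2}(a,0)&O(1)&O(\de^{-1/2})&O(\de^{-1/2})
\end{array}
\]
In the first line, $r=-F(\bar u)$. In the second, $\dot{\bar u}=\de^{-1}Y_\xi(\Phi_{s\xi}(u))$, so $r=-F(\Phi_{s\xi}(u))$ by \eqref{1.2}. In the third, $\dot{\bar u}=-\de^{-1}(B(a),0)$ cancels the only term of order $\de^{-1}$ in $F(\bar u)$. In all three cases $(M+N^2)\de$ is bounded and $\sqrt M\int_0^\de\|r\|\,\dd t=O(\de^{1/2})$. By Lemma~\ref{L:6.1}, the three limits hold with error $O(\de^{1/2})$. \qed

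\end{document}
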